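\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\uK}{\underline{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Adaptively compressed exchange with extra bands:\\
convergence without a spectral gap, uniformly in the system size}
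\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptively compressed exchange (ACE) method reduces the number of applications of the Fock exchange operator in electronic structure calculations. Its analysis by Lin and Lindsey concerns a linear eigenvalue problem, is asymptotic, and requires a spectral gap. We analyze the nonlinear two-level ACE iteration with exact inner solves. The setting is a periodic cell with bounded ionic potential and charge, at zero temperature or with a smearing of finite width. We require the compression to include the empty bands in an energy window wider than the norm of the exchange operator, and we show that a number of bands proportional to the volume is enough for this. From every initial guess of bounded norm, a self-consistency residual of $\epsilon$ per electron is then reached in $O(1/\epsilon)$ exchange builds, uniformly in the system size and without a gap. For weakly interacting crystalline metals with a regular Fermi surface, with Coulomb or screened exchange, the energy per electron approaches its global minimum geometrically, at a rate independent of the size. The remaining error is exponentially small in the coupling, apart from finite-size and smearing terms. In large cells it vanishes for a narrow thermal smearing whose temperature exceeds an exponentially small threshold.
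\end{abstract}

\section{Introduction}\label{sec:intro}

Exact exchange dominates the cost of Hartree-Fock and hybrid functional calculations in large basis sets, because applying the Fock operator to one orbital takes a Poisson solve for every occupied state. The adaptively compressed exchange (ACE) method of Lin~\cite{Lin2016} replaces this operator by one of finite rank that agrees with it on the computed bands. An inner loop converges the electron density with the compressed operator frozen, and an outer loop rebuilds the compressed operator. The Fock operator is used only in the rebuilding step, which we call an \emph{exchange build}.

Lin and Lindsey~\cite{LinLindsey} analyzed the method for the lowest eigenvectors of a fixed matrix $A+B$, where $B\prec0$ stands for exchange. They proved convergence for almost every pair $(A,B)$ and almost every initial guess. The asymptotic rate is at most $\norm{B}/(\norm{B}+\lambda_g)$, where $\lambda_g>0$ is the spectral gap. When extra bands are computed they obtain a better asymptotic rate for the lowest ones, but the time needed to reach the asymptotic regime is not controlled. This leaves open the question behind the method. Does the number of exchange builds in the \emph{nonlinear} calculation stay bounded as the system grows, even for a metal?

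This paper gives such bounds for the iteration with extra bands. We consider $n$ electrons in a periodic cell $\Omega$ of side $L$, with energy
\begin{equation}\label{eqn:energy}
\begin{split}
E(\gamma)&=G(\gamma)-\tfrac12X(\gamma),\qquad
X(\gamma)=\alpha\iint w(x-y)\abs{\gamma(x,y)}^2\ud x\ud y,\\
G(\gamma)&=\Tr\big[(-\tfrac12\Delta+V)\gamma\big]+\Tr\phi(\gamma)+\tfrac g2J(\rho_\gamma-m).
\end{split}
\end{equation}
Here $\gamma$ ranges over the set $\DD$ of density matrices, $J$ is the Coulomb energy, $m$ is the ionic charge, and $w$ is a Coulomb or screened Coulomb kernel. The coupling constants $g$ and $\alpha$ lie in $(0,1]$. Hartree-Fock theory is the case $g=\alpha$ with the Coulomb kernel. The convex function $\phi$ describes a smearing of half-width $\Lambda$ and temperature $T$; the choice $\phi=0$, $\Lambda=T=0$ is allowed. Throughout, $V$, $m$ and $\Lambda$ are bounded by a constant $M$. The precise assumptions (A1)--(A3) are given in Section~\ref{sec:hf}. The problem is not discretized.

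Let $K[\gamma]\succeq0$ be the exchange operator, so that $B=-K[\gamma]$ in the notation above. The two-level iteration is
\begin{equation}\label{eqn:iteration}
\gamma_{k+1}\in\operatorname*{arg\,min}_{\gamma\in\DD}\big\{G(\gamma)-\Tr(\uK_k\gamma)\big\},\qquad k\ge0.
\end{equation}
The inner problem is convex, and we assume that it is solved exactly. The initial guess is any operator $0\preceq\uK_0\preceq M$. For $k\ge1$, $\uK_k$ is the compression of $K[\gamma_k]$ onto a set of bands that includes all those up to $\Lambda+\delta$ above the current Fermi level. We call $\delta$ the \emph{buffer}. Self-consistency is measured by the residual
\begin{equation}\label{eqn:residual}
\Res(\gamma)=\sup_{\sigma\in\DD}\big\{E(\gamma)-E(\sigma)-X(\sigma-\gamma)\big\}\ge0 .
\end{equation}
It vanishes exactly when $\gamma$ solves the \emph{uncompressed} Hartree-Fock-like equations, including the Aufbau rule for the occupations. Our main results are the following.

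\begin{theorem}[Uniform global convergence]\label{thm:main1}
Assume \textnormal{(A1)--(A3)}. There are constants $C_*$ and $C$, depending only on $M$, with the following property. Let $\beta=C_*\alpha$, let $\delta>\beta$, and put $\theta=\beta/\delta$. Then for every initial guess $0\preceq\uK_0\preceq M$:
\begin{enumerate}
\item[\textnormal{(i)}] $\norm{K[\gamma_k]}\le\beta$ for all $k\ge1$, and each exchange build needs at most $C(1+\delta)^{3/2}\abs{\Omega}$ bands.
\item[\textnormal{(ii)}] The energies $E(\gamma_k)$ are non-increasing, every trace-norm limit point of $(\gamma_k)$ is a solution, and
\[
\sum_{k\ge2}\Res(\gamma_k)\le\frac{5(M+\beta)}{(1-\theta)^3}\,n .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Take $\delta=2\beta$. Then some iterate has residual at most $\epsilon$ per electron within $O(1/\epsilon)$ exchange builds. The constant depends only on $M$. No gap, weak coupling or genericity is assumed.
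\end{remark}

The energy is not convex, so convergence to its global minimum $E_{\min}$ requires a further condition. Let $\gamma_*$ be a solution, and let $H_*$ be its Hamiltonian with the Fermi level subtracted. Put
\[
\kappa(\lambda)=T+(\abs{\lambda}-\Lambda)_+,\qquad \kappa_\tau=\max\{\kappa,\tau\}\quad(\tau>0),
\]
write $w_y$ for multiplication by $w(\cdot-y)$, and define
\begin{equation}\label{eqn:q}
q=\alpha\sup_y\big\lVert w_y^{1/2}\kappa_\tau(H_*)^{-1/2}\big\rVert^2,\qquad
\eta=\Tr\big(\tau-\kappa(H_*)\big)_+ .
\end{equation}
We call $q$ the \emph{stability number} at resolution $\tau$. It compares the exchange attraction with the cost of an excitation. The number $\eta$ accounts for the states at the Fermi level, and it is zero if $\tau\le T$.

\begin{theorem}[Geometric convergence]\label{thm:main2}
In the setting of Theorem~\ref{thm:main1}, suppose that $q<1$ for some solution $\gamma_*$ and some $\tau>0$. Let $r=\max\{\theta,q^2\}$. Then for every initial guess $0\preceq\uK_0\preceq M$ and every $k\ge1$,
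\[
E(\gamma_k)-E_{\min}\le 2(M+\beta)\,n\,r^{k-1}+\frac{3\eta}{1-r}.
\]
If $\eta=0$, then $\gamma_*$ is the only solution, and $\tau\norm{\gamma_k-\gamma_*}_F^2\le2(M+\beta)\,n\,r^{k-1}$, where $\norm{\cdot}_F$ is the Hilbert-Schmidt norm.
\end{theorem}

\subsection{Applicability to metals}

The condition $q<1$ does not require a gap. We verify it for weakly interacting crystals, under a hypothesis on the non-interacting band structure only. Let $V$ be $\ZZ^3$-periodic, and let $e_j(\xi)$ be the Bloch eigenvalues of $-\frac12\Delta+V$. We call $\mu_0$ a \emph{regular Fermi level} if the set $\{(j,\xi):e_j(\xi)=\mu_0\}$ is nonempty and, at each of its points, $e_j(\xi)$ is simple and $\nabla e_j(\xi)\ne0$. Let $\bar\rho$ be the number of states below $\mu_0$ per unit volume.

\begin{theorem}[Crystalline metals]\label{thm:main3}
Let $\mu_0$ be a regular Fermi level of $V$. There are $\epsilon_0,c,C>0$, depending only on $V$, $\mu_0$ and $M$, with the following property. Assume \textnormal{(A1)--(A3)}, let $L$ be an integer, let $m$ be $\ZZ^3$-periodic, and suppose that
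\[
\max\big\{g,\ \alpha,\ \Lambda,\ 1/L,\ \big\lvert n/\abs{\Omega}-\bar\rho\big\rvert\big\}\le\epsilon_0 .
\]
Put $\tau=\max\{\Lambda/M,\,1/L,\,\tau_\alpha\}$, where $\tau_\alpha=e^{-c/\sqrt\alpha}$, or $\tau_\alpha=e^{-c/\alpha}$ if the exchange kernel is screened. If $\delta\ge2\beta$, then for every initial guess $0\preceq\uK_0\preceq M$ and every $k\ge1$,
\[
\frac{E(\gamma_k)-E_{\min}}{n}\le C\,(2^{-k}+\tau^2).
\]
If moreover $T\ge\tau$, then the term $\tau^2$ can be omitted, the equations have exactly one solution $\gamma_*$, and $\norm{\gamma_k-\gamma_*}_F^2\le Cn\,2^{-k}/\tau$.
\end{theorem}

\begin{remark}
With $\delta=2\beta$, an accuracy $\epsilon\ge 2C\tau^2$ per electron therefore costs $O(\log(1/\epsilon))$ exchange builds of $O(n)$ bands each. When $T\ge\tau$ this holds for every $\epsilon>0$. The initial guess need not have the period of the crystal, and $E_{\min}$ is the minimum over all states of the supercell.
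\end{remark}

\begin{remark}
The buffer in Theorem~\ref{thm:main3} has the right order. With $\delta$ equal to a small multiple of $\alpha$, the iteration can stall with an error of order $\alpha^2$ per electron (Proposition~\ref{prop:stall}). The quantity $e^{-c/\sqrt\alpha}$ has the form associated with Overhauser's instability of the electron gas~\cite{Overhauser,Delyon,GHL}. We do not prove that the iteration can actually stop at this scale.
\end{remark}

\subsection{Applicability to other systems, and limitations}

Theorem~\ref{thm:main2} does not need a crystal. For small $\alpha$ it applies to any system whose temperature or gap exceeds a constant times $\alpha$. If the local density of states of $H_*$ is bounded at the Fermi level, it applies with $\tau$ of order $\alpha^{3/2}$, and with $\tau=e^{-c/\alpha}$ for screened exchange, provided the smearing is no wider than $M\tau$ (Proposition~\ref{prop:ldos}). Theorem~\ref{thm:main3} remains true with a smooth local exchange-correlation term of strength $O(\alpha)$ (Proposition~\ref{prop:xc}).

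We count exchange builds only, and not the work in the inner loop. Point nuclei, gradient-corrected functionals and inexact inner solves are not covered.

\subsection{Related work}

The two-level iteration, and the option of compressing onto more bands than electrons, are due to Lin~\cite{Lin2016}. The inequality $0\preceq\uK\preceq K$ and its use to obtain monotonicity are from~\cite{LinLindsey}. The difference $K-\uK$ is a shorted operator in the sense of~\cite{AndersonTrapp}.

Other algorithms for the Hartree-Fock equations were analyzed, for a fixed molecule, by Canc\`es and Le Bris~\cite{CancesLeBris}, Levitt~\cite{Levitt2012} and Ashida~\cite{Ashida}. The rates for self-consistent field iterations in~\cite{LiuWangWenYuan,CKL} depend on a spectral gap. For the convex model without exchange, Levitt~\cite{Levitt2020} proved local convergence for small defects in a crystal at positive temperature. For the same kind of model, Cai and Lindsey~\cite{CaiLindsey} obtained nearly size-independent iteration counts by viewing the iteration as mirror descent. We are not aware of an earlier bound for an iteration with Fock exchange that is global, uniform in the size, and free of a gap assumption.

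The new ingredient is Lemma~\ref{lem:key}. It says that, with a buffer, the compression error is at most $\theta$ times the relative free energy of the previous inner problem. This turns ACE into a method with a three-point inequality, like the Bregman proximal methods of~\cite{ChenTeboulle}. The residual~\eqref{eqn:residual} is the Moreau envelope gap familiar from weakly convex optimization~\cite{DavisDrusvyatskiy}. The uniform bounds in Section~\ref{sec:bounds} use a maximum principle, in the spirit of Thomas-Fermi theory~\cite{CattoLeBrisLions}.

The idea of controlling exchange by the relative free energy, through a Birman-Schwinger operator as in~\eqref{eqn:q}, is due to Gontier, Hainzl and Lewin~\cite{GHL}. They used it to show that in the homogeneous gas at high density, both the energy gained by symmetry breaking and the critical temperature are exponentially small. Section~\ref{sec:metals} proves an estimate of this type for crystals in finite supercells. Uniqueness among translation-invariant solutions for the gas is studied in~\cite{GontierLewin}.

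\subsection{Outline of the paper}

Section~\ref{sec:hf} describes the model. Section~\ref{sec:ace} describes the method and bounds the compression error. Section~\ref{sec:bounds} proves the bounds that are uniform in the cell. Section~\ref{sec:global} completes the proofs of Theorems~\ref{thm:main1} and~\ref{thm:main2}, and Section~\ref{sec:metals} proves Theorem~\ref{thm:main3}. Section~\ref{sec:necessity} shows that the buffer is needed.

\section{Hartree-Fock-like equations}\label{sec:hf}

Let $\Omega=(\RR/L\ZZ)^3$ and $\LL=(2\pi/L)\ZZ^3$. We write $\abs{x}$ for the distance to the origin in $\Omega$, and $\hat f(p)=\int_\Omega f(x)e^{-ip\cdot x}\ud x$ for $p\in\LL$. Spin is omitted. If $f$ has mean zero, $U[f]$ denotes the mean-zero solution of $-\Delta U=4\pi f$, and $J(f)=\int fU[f]\ge0$. We fix $M\ge1$ and assume the following.
\begin{enumerate}
\item[(A1)] $L\ge1$, $\abs{V}\le M$, $0\le m\le M$, $n=\int_\Omega m>0$, and $g,\alpha\in(0,1]$.
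\item[(A2)] The kernel $w$ is even, $0\le w(x)\le M/\abs{x}$, and, with $\omega=1/L$,
\[
0\le\hat w(p)\le\frac{M}{(\omega+\abs{p})^2},\qquad
\abs{\hat w(p)-\hat w(p')}\le\frac{M\abs{p-p'}}{(\omega+\abs{p})^3}\quad\text{if }\abs{p-p'}\le\tfrac12\abs{p}.
\]
We call $w$ \emph{screened} if these bounds hold with $\omega=1$.
\item[(A3)] $\phi\in C^1[0,1]$, $\phi(0)=0$, $\abs{\phi'}\le\Lambda\le M$, and $\phi(a)-Ta^2$ is convex for some $T\ge0$.
\end{enumerate}
Unless stated otherwise, $C$ denotes constants that depend only on $M$.

The periodic Coulomb kernel, normalized by $\min w=0$, satisfies (A2) with $M$ independent of $L$. The periodizations of the Yukawa kernel and of the kernel $\operatorname{erfc}(\omega_0\abs{x})/\abs{x}$ of~\cite{HSE} are screened. Assumption (A3) includes $\phi=0$. It also includes Fermi-Dirac occupations at temperature $T$ with the tails cut off at a level $\zeta\le1/4$. For these,
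\[
\phi'(a)=T\log\frac{b}{1-b},\qquad b=\zeta+(1-2\zeta)a,
\]
and one can take $\Lambda=T\log(1/\zeta)$. In that case $T\ge\Lambda/M$ as soon as $M\ge\log(1/\zeta)$.

The set of density matrices is
\[
\DD=\{\gamma:\ 0\preceq\gamma\preceq1,\ \Tr\gamma=n,\ \Tr(-\Delta\gamma)<\infty\}.
\]
The density $\rho_\gamma(x)=\gamma(x,x)$ of a state in $\DD$ lies in $L^3(\Omega)$. The exchange operator has kernel $\alpha w(x-y)\gamma(x,y)$, that is,
\begin{equation}\label{eqn:Kfourier}
K[\gamma]=\frac{\alpha}{\abs{\Omega}}\sum_{p\in\LL}\hat w(p)\,e^{ip\cdot x}\gamma\,e^{-ip\cdot x}.
\end{equation}
It is bounded, since $0\preceq K[\gamma]\preceq\alpha\,w*\rho_\gamma$. The form $X(Q,Q')=\Tr(K[Q]Q')$ is symmetric and positive semidefinite, and $X(Q)=X(Q,Q)$. We set
\[
A[\gamma]=-\tfrac12\Delta+V+gU[\rho_\gamma-m].
\]

\begin{definition}\label{def:equilibrium}
Let $H$ be a bounded self-adjoint perturbation of $-\frac12\Delta$. A state $\gamma$ is an \emph{equilibrium state} of $H$ if there is an orthonormal basis with $H\psi_i=\lambda_i\psi_i$ and $\gamma\psi_i=f_i\psi_i$, where $f_i$ minimizes $\lambda_ia+\phi(a)$ over $a\in[0,1]$. A state $\gamma\in\DD$ is a \emph{solution} of the Hartree-Fock-like equations if it is an equilibrium state of $A[\gamma]-K[\gamma]-\mu$ for some $\mu\in\RR$.
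\end{definition}

By (A3), an equilibrium state satisfies
\begin{equation}\label{eqn:aufbau}
\one(H<-\Lambda)\preceq\gamma\preceq\one(H\le\Lambda).
\end{equation}

We use two standard facts. First, subsets of $\DD$ with bounded energy have bounded kinetic energy and are relatively compact in the trace norm. On them $G$ is lower semicontinuous and $X$ is continuous. Hence $E$ and the inner problem~\eqref{eqn:iteration} have minimizers.

Second, the first-order condition for these problems has the form
\begin{equation}\label{eqn:firstorder}
\Tr\big[(H+\phi'(\gamma))(\sigma-\gamma)\big]\ge0\qquad\text{for all }\sigma\in\DD,
\end{equation}
and it holds exactly when $\gamma$ is an equilibrium state of $H-\mu$ for some $\mu$. Indeed, \eqref{eqn:firstorder} says that $\gamma$ lies between the spectral projectors of $H+\phi'(\gamma)$ for $(-\infty,\mu)$ and $(-\infty,\mu]$, for some $\mu$. Then $\gamma$ has a common eigenbasis with that operator, and so with $H$, and each $f_i$ satisfies the optimality condition in Definition~\ref{def:equilibrium}.

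In particular, minimizers of $E$ are solutions. Also, the function $\sigma\mapsto E(\sigma)+X(\sigma-\gamma)$ is convex and has the same derivative at $\gamma$ as $E$. Therefore $\Res(\gamma)=0$ if and only if $\gamma$ is a solution.

For an equilibrium state $\gamma$ of $H$, the \emph{relative free energy} of $\sigma\in\DD$ is
\[
\FF_H(\sigma)=\Tr[H(\sigma-\gamma)]+\Tr\phi(\sigma)-\Tr\phi(\gamma).
\]
The second bound in the next lemma is a version of inequalities in~\cite{BBHS,HLS}.

\begin{lemma}\label{lem:free}
Let $\gamma$ be an equilibrium state of $H$, let $\sigma\in\DD$, and put $Q=\sigma-\gamma$. Then for every $\delta>0$,
\begin{align}
\FF_H(\sigma)&\ge\delta\,\Tr\big[\one(H>\Lambda+\delta)\,\sigma\big],\label{eqn:free1}\\
\FF_H(\sigma)&\ge\norm{\kappa(H)^{1/2}Q}_F^2.\label{eqn:free2}
\end{align}
\end{lemma}

\begin{proof}
By (A3), $\phi(a)-\phi(f)\ge\phi'(f)(a-f)+T(a-f)^2$ for $a,f\in[0,1]$. Expanding in eigenbases of $\sigma$ and $\gamma$ gives Klein's inequality
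\[
\Tr\phi(\sigma)-\Tr\phi(\gamma)\ge\Tr[\phi'(\gamma)Q]+T\norm{Q}_F^2 .
\]
With $Q_{ii}=\langle\psi_i,Q\psi_i\rangle$ we obtain
\[
\FF_H(\sigma)\ge\sum_i(\lambda_i+\phi'(f_i))\,Q_{ii}+T\norm{Q}_F^2 .
\]
Each term of the sum is nonnegative by the optimality of $f_i$. It is therefore at least $(\abs{\lambda_i}-\Lambda)_+\abs{Q_{ii}}$. If $\lambda_i>\Lambda$, then $Q\psi_i=\sigma\psi_i$, which gives~\eqref{eqn:free1}. If $\lambda_i<-\Lambda$, then $Q\psi_i=-(1-\sigma)\psi_i$. In both cases $\abs{Q_{ii}}\ge\norm{Q\psi_i}^2$, because $0\preceq\sigma\preceq1$. This gives~\eqref{eqn:free2}.
\end{proof}

\section{Adaptive compression with extra bands}\label{sec:ace}

\subsection{Method description}

Let $K\succeq0$ be bounded and let $\Pi$ be an orthogonal projector of finite rank. The adaptive compression of $K$ onto $\Pi$ is
\[
\uK=K(\Pi K\Pi)^\dagger K,
\]
where $\dagger$ is the pseudoinverse. To form it, one applies $K$ to a basis of $\operatorname{Im}\Pi$. We have $\uK=K^{1/2}\Pi'K^{1/2}$, where $\Pi'$ is the orthogonal projector onto $K^{1/2}\operatorname{Im}\Pi$. Hence $0\preceq\uK\preceq K$ and $(K-\uK)\Pi=0$, as in~\cite{LinLindsey}. It follows that
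\begin{equation}\label{eqn:short}
0\preceq K-\uK\preceq\norm{K}\,(1-\Pi).
\end{equation}

\begin{algorithm}[H]
\caption{Two-level ACE iteration with buffer $\delta$}\label{alg:ace}
\begin{algorithmic}[1]
\STATE Choose an operator $0\preceq\uK_0\preceq M$, for example $\uK_0=0$.
\FOR{$k=1,2,\ldots$}
\STATE Let $\gamma_k$ minimize $G(\gamma)-\Tr(\uK_{k-1}\gamma)$ over $\DD$. It is an equilibrium state of $H_k=A[\gamma_k]-\uK_{k-1}-\mu_k$ for some $\mu_k$.
\STATE Choose a finite-rank orthogonal projector $\Pi_k\succeq\one(H_k\le\Lambda+\delta)$.
\STATE Let $\uK_k$ be the compression of $K[\gamma_k]$ onto $\Pi_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $\gamma_k$ or $\mu_k$ is not unique, any choice is allowed. By Theorem~\ref{thm:main1}(i), one may take $\Pi_k$ to be the projector onto a fixed number of lowest eigenvectors of $H_k$, with this number proportional to $\abs{\Omega}$. This is the oversampled method of~\cite{Lin2016}.

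\subsection{The compression error}

For $k\ge1$ write $S_k=K[\gamma_k]-\uK_k$ and $\FF_k=\FF_{H_k}$. The operator $S_k$ need not become small as the iteration converges. What matters is that it acts only on states that are expensive to occupy.

\begin{lemma}[Compression error]\label{lem:key}
Suppose that $\norm{K[\gamma_k]}\le\theta\delta$. Then $S_k\gamma_k=0$, and
\[
0\le\Tr(S_k\sigma)\le\theta\,\FF_k(\sigma)\qquad\text{for all }\sigma\in\DD .
\]
\end{lemma}

\begin{proof}
By~\eqref{eqn:aufbau}, $\Pi_k\gamma_k=\gamma_k$, so $S_k\gamma_k=0$. By~\eqref{eqn:short} and the choice of $\Pi_k$,
\[
0\preceq S_k\preceq\theta\delta\,\one(H_k>\Lambda+\delta).
\]
Now apply~\eqref{eqn:free1}.
\end{proof}

The lemma holds for states arbitrarily far from $\gamma_k$. It needs no gap, either at the Fermi level or at the top of the computed bands.

\section{Bounds uniform in the system size}\label{sec:bounds}

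To use Lemma~\ref{lem:key} we must bound the exchange operator and count the bands in the buffer. An energy bound is not enough. It controls the density only on average, and a bounded charge can create a Hartree potential of order $L^2$. We use instead the self-consistency of the inner problem. A deep potential well would attract many electrons, but the bottom of a well cannot carry excess electronic charge.

\begin{lemma}\label{lem:density}
Let $0\preceq Y\preceq y$, and let $\gamma\in\DD$ be an equilibrium state of $H=A[\gamma]-Y-\mu$. Then for all $s\ge0$ and $x\in\Omega$,
\[
\one(H\le s)(x,x)\le C(1+y+s)^{3/2}.
\]
In particular, $\rho_\gamma\le C(1+y)^{3/2}$.
\end{lemma}

\begin{proof}
Write $\rho=\rho_\gamma$ and $W=\mu-gU[\rho-m]$. Then
\[
H=-\tfrac12\Delta+V-W-Y,\qquad \Delta W=4\pi g(\rho-m).
\]
Since $\rho\in L^3$, the function $W$ is continuous. Choose the origin at a point where $W$ attains its maximum $W_0$. We first show that $W_0\le C+y$.

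Extend all functions periodically to $\RR^3$. For $R>0$, the mean of $W-W_0$ over the sphere $\abs{x}=R$ equals
\[
g\int_{\abs{x}<R}(\rho-m)\Big(\frac1{\abs{x}}-\frac1R\Big)\ud x .
\]
This mean is nonpositive. Taking $R=2$ gives $\int_{\abs{x}<1}\rho\le16\pi M$. Since $\rho\ge0$, the mean is also at least $-2\pi MR^2$. Integrating over $R\le1$ gives $\int_{\abs{x}<1}(W_0-W)\le C$.

The cube $(-\frac12,\frac12)^3$ lies in the unit ball, and it embeds in $\Omega$ because $L\ge1$. Consider its first $\lceil32\pi M\rceil$ normalized Dirichlet eigenfunctions, chosen as products of sines and extended by zero. The sum of $\langle u,\gamma u\rangle$ over these functions is at most $\int_{\abs{x}<1}\rho\le16\pi M$. So one of them, $u$, has $\langle u,\gamma u\rangle\le\frac12$. Since $\abs{u}^2\le8$, $\norm{\nabla u}\le C$ and $Y\succeq0$,
\[
\langle u,Hu\rangle\le C-W_0+8\int_{\abs{x}<1}(W_0-W)\le C-W_0 .
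\]
On the other hand, let $W_1=\max\{W_0,0\}$ and $h=W_1+M+y$. Then $H\succeq-h$, and by~\eqref{eqn:aufbau},
\[
H\succeq-\Lambda-h\,\one(H<-\Lambda)\succeq-\Lambda-h\gamma .
\]
Thus $\langle u,Hu\rangle\ge-\Lambda-h/2$. The two bounds together give $W_1\le C+y$.

Now put $P=\one(H\le s)$, $t=1+y+s$, and $H'=-\frac12\Delta+(W_1-W)$. We have $\norm{HP}\le\max\{h,s\}\le Ct$ and $\norm{H'-H}\le Ct$. Hence $\norm{(H'+t)P}\le Ct$. The potential in $H'$ is nonnegative, so $\abs{(H'+t)^{-1}v}\le(-\frac12\Delta+t)^{-1}\abs{v}$ pointwise. Therefore
\[
\norm{(H'+t)^{-1}}_{L^2\to L^\infty}^2\le\frac1{\abs{\Omega}}\sum_{p\in\LL}\big(\tfrac12\abs{p}^2+t\big)^{-2}\le Ct^{-1/2}.
\]
It follows that $P(x,x)\le\norm{P}_{L^2\to L^\infty}^2\le Ct^{3/2}$. The bound on $\rho$ follows from~\eqref{eqn:aufbau}.
\end{proof}

\begin{lemma}\label{lem:Knorm}
For $\gamma\in\DD$ we have $\norm{K[\gamma]}\le C\alpha(1+\norm{\rho_\gamma}_\infty)^{1/3}$.
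\end{lemma}

\begin{proof}
Parseval's identity gives
\begin{equation}\label{eqn:parseval}
\frac1{\abs{\Omega}}\sum_{p\in\LL}e^{ip\cdot x}\gamma\,e^{-ip\cdot x}=\rho_\gamma
\end{equation}
as quadratic forms. Split the sum~\eqref{eqn:Kfourier} at $\abs{p}=R\ge1$. For $\abs{p}\le R$ use $\gamma\preceq1$ and $\abs{\Omega}^{-1}\sum_{\abs{p}\le R}\hat w(p)\le CR$. For $\abs{p}>R$ use $\hat w(p)\le MR^{-2}$ and~\eqref{eqn:parseval}. This gives $\norm{K[\gamma]}\le C\alpha(R+R^{-2}\norm{\rho_\gamma}_\infty)$. Take $R=(1+\norm{\rho_\gamma}_\infty)^{1/3}$.
\end{proof}

\begin{proposition}\label{prop:uniform}
There is $C_*$, depending only on $M$, such that every iterate $\gamma=\gamma_k$ and every solution $\gamma$, with its Hamiltonian $H$, satisfies
\begin{equation}\label{eqn:uniform}
\norm{K[\gamma]}\le\beta:=C_*\alpha,\qquad \rho_\gamma\le C,\qquad \one(H\le s)(x,x)\le C(1+s)^{3/2}\quad(s\ge0).
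\end{equation}
\end{proposition}

\begin{proof}
In the setting of Lemma~\ref{lem:density}, the two lemmas give $\norm{K[\gamma]}\le C_0\alpha(1+y)^{1/2}$. Let $C_*=\max\{M,8C_0^2\}$. Then
\begin{equation}\label{eqn:bootstrap}
\norm{K[\gamma]}\le\tfrac12\alpha\,(C_*y)^{1/2}\qquad\text{if }y\ge C_* .
\end{equation}
If $\norm{\uK_{k-1}}\le C_*$, we may take $y=C_*$ and obtain $\norm{\uK_k}\le\norm{K[\gamma_k]}\le\beta\le C_*$. So the first bound holds for all iterates, by induction. For a solution we have $Y=K[\gamma]$. The choice $y=\norm{K[\gamma]}$ would contradict~\eqref{eqn:bootstrap} if $y\ge C_*$. So we may again take $y=C_*$. The other two bounds follow from Lemma~\ref{lem:density}.
\end{proof}

Integrating the last bound in~\eqref{eqn:uniform} with $s=\Lambda+\delta$ completes the proof of Theorem~\ref{thm:main1}(i).

\begin{remark}
The bound on the initial guess is not essential. By~\eqref{eqn:bootstrap}, any bounded $\uK_0\succeq0$ leads to $\norm{\uK_k}\le C_*$ after $O(1+\log\log(3+\norm{\uK_0}))$ steps.
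\end{remark}

\section{Global convergence analysis}\label{sec:global}

From now on $\delta>\beta$ and $\theta=\beta/\delta$, so Lemma~\ref{lem:key} applies at every step. We first compare an iterate with an arbitrary state, which gives Theorem~\ref{thm:main1}(ii). We then compare it with a solution, which gives Theorem~\ref{thm:main2}. In both arguments the Hartree term has a favorable sign, so its growth with $L$ plays no role.

\subsection{A three-point inequality}

\begin{lemma}\label{lem:threepoint}
For $k\ge1$ and $\sigma\in\DD$,
\begin{equation}\label{eqn:threepoint}
E(\gamma_{k+1})+\tfrac12X(\gamma_{k+1}-\gamma_k)+\FF_{k+1}(\sigma)
\le E(\sigma)+\tfrac12X(\sigma-\gamma_k)+\Tr(S_k\sigma).
\end{equation}
Consequently the numbers $d_k=E(\gamma_k)-E(\gamma_{k+1})$ satisfy
\begin{equation}\label{eqn:descent}
d_k\ge\tfrac12X(\gamma_{k+1}-\gamma_k),\qquad\sum_{k\ge1}d_k\le(M+\beta)\,n .
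\end{equation}
\end{lemma}

\begin{proof}
Up to a constant, the objective of the inner problem is
\[
G_k(\sigma):=G(\sigma)-\Tr(\uK_k\sigma)+\tfrac12X(\gamma_k)
=E(\sigma)+\tfrac12X(\sigma-\gamma_k)+\Tr(S_k\sigma).
\]
Expand the Hartree term about $\gamma_{k+1}$ and use $\Tr\sigma=\Tr\gamma_{k+1}$. This gives
\[
G_k(\sigma)-G_k(\gamma_{k+1})=\FF_{k+1}(\sigma)+\tfrac g2J(\rho_\sigma-\rho_{\gamma_{k+1}}).
\]
Dropping $J\ge0$ and $\Tr(S_k\gamma_{k+1})\ge0$ yields~\eqref{eqn:threepoint}. The choice $\sigma=\gamma_k$ gives the first part of~\eqref{eqn:descent}.

For the second part, let $\sigma$ minimize $E$. It is a solution, so $X(\sigma)\le\beta n$ by~\eqref{eqn:uniform}. By the minimality of $\gamma_1$,
\[
E(\gamma_1)\le G(\gamma_1)\le G(\sigma)+Mn\le E_{\min}+(M+\beta)n. \qedhere
\]
\end{proof}

\subsection{Summability of the residuals}

\begin{proof}[Proof of Theorem~\ref{thm:main1}(ii)]
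Monotonicity of the energy is contained in~\eqref{eqn:descent}. Fix $k\ge1$ and $\sigma\in\DD$. Multiply~\eqref{eqn:threepoint} at step $j$ by $\theta^{k-j}$, and sum over $1\le j\le k$. For $j\ge2$, Lemma~\ref{lem:key} bounds $\theta^{k-j}\Tr(S_j\sigma)$ by $\theta^{k-j+1}\FF_j(\sigma)$, which is a term on the left at step $j-1$. For $j=1$ we use $\Tr(S_1\sigma)\le\beta n$. Since $E(\gamma_{j+1})\ge E(\gamma_{k+1})$, we find
\[
\sum_{j=1}^k\theta^{k-j}\Big[E(\gamma_{k+1})-E(\sigma)-\tfrac12X(\sigma-\gamma_j)\Big]\le\theta^{k-1}\beta n .
\]
Insert $\frac12X(\sigma-\gamma_j)\le X(\sigma-\gamma_{k+1})+X(\gamma_{k+1}-\gamma_j)$ and take the supremum over $\sigma$. The weights sum to at least one, so
\[
\Res(\gamma_{k+1})\le\sum_{j=1}^k\theta^{k-j}X(\gamma_{k+1}-\gamma_j)+\theta^{k-1}\beta n .
\]
Put $l=k+1-j$. By the Cauchy-Schwarz inequality and~\eqref{eqn:descent},
\[
X(\gamma_{k+1}-\gamma_j)\le2l\,(d_j+\cdots+d_k).
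\]
When we sum over $k$ with $l$ fixed, each $d_i$ occurs at most $l$ times. Hence
\[
\sum_{k\ge1}\Res(\gamma_{k+1})\le2\sum_{l\ge1}l^2\theta^{l-1}\sum_{i\ge1}d_i+\frac{\beta n}{1-\theta}
\le\frac{5(M+\beta)\,n}{(1-\theta)^3}.
\]
Finally, $\Res$ is a supremum of functions that are lower semicontinuous on sets of bounded energy. Since $\Res(\gamma_k)\to0$, it vanishes at every limit point.
\end{proof}

\subsection{Geometric convergence}

\begin{proof}[Proof of Theorem~\ref{thm:main2}]
Write $\FF_*=\FF_{H_*}$. Let $\sigma\in\DD$ and $Q=\sigma-\gamma_*$. Applying the definition of $q$ to each column of the kernel of $Q$ gives
\[
X(Q)=\alpha\int_\Omega\norm{w_y^{1/2}Q(\cdot,y)}^2\ud y\le q\,\norm{\kappa_\tau(H_*)^{1/2}Q}_F^2 .
\]
We have $\kappa_\tau=\kappa+(\tau-\kappa)_+$ and $\norm{Q}\le1$. So~\eqref{eqn:free2} implies
\begin{equation}\label{eqn:stability}
\norm{\kappa_\tau(H_*)^{1/2}Q}_F^2\le\FF_*(\sigma)+\eta,\qquad X(Q)\le q\,(\FF_*(\sigma)+\eta).
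\end{equation}

Put $Q_k=\gamma_k-\gamma_*$, $a_k=\FF_k(\gamma_*)$, $b_k=\FF_*(\gamma_k)$ and $J_k=gJ(\rho_{Q_k})$. The three numbers are nonnegative. In the sum $a_{k+1}+b_{k+1}$ the terms containing $\phi$ cancel, and what remains is $\Tr[(H_*-H_{k+1})Q_{k+1}]$. The Fermi levels drop out because $\Tr Q_{k+1}=0$. Thus
\begin{equation}\label{eqn:symmetric}
a_{k+1}+b_{k+1}+J_{k+1}=\Tr\big[(\uK_k-K[\gamma_*])\,Q_{k+1}\big],\qquad k\ge0 .
\end{equation}
For $k=0$ the right-hand side is at most $\Tr(\uK_0\gamma_1)+\Tr(K[\gamma_*]\gamma_*)\le(M+\beta)n$. For $k\ge1$ it equals
\[
X(Q_k,Q_{k+1})+\Tr(S_k\gamma_*)-\Tr(S_k\gamma_{k+1}).
\]
By Lemma~\ref{lem:key}, the last two terms together are at most $\theta a_k$. By the Cauchy-Schwarz inequality and~\eqref{eqn:stability},
\[
X(Q_k,Q_{k+1})\le q\sqrt{(b_k+\eta)(b_{k+1}+\eta)}\le\tfrac12(b_{k+1}+\eta)+\tfrac12q^2(b_k+\eta).
\]
We obtain
\begin{equation}\label{eqn:recursion}
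a_{k+1}+\tfrac12b_{k+1}+J_{k+1}\le\theta a_k+\tfrac12q^2b_k+\tfrac12(1+q^2)\eta .
\end{equation}
So $\Phi_k=a_k+\frac12b_k+J_k$ satisfies $\Phi_{k+1}\le r\Phi_k+\eta$, and
\[
\Phi_k\le(M+\beta)\,n\,r^{k-1}+\frac{\eta}{1-r}.
\]

To pass to energies, expand $E$ about $\gamma_*$:
\begin{equation}\label{eqn:expansion}
E(\sigma)-E(\gamma_*)=\FF_*(\sigma)+\tfrac g2J(\rho_Q)-\tfrac12X(Q).
\end{equation}
For $\sigma=\gamma_k$ this is at most $2\Phi_k$. For every $\sigma$ it is at least $-\eta/2$, by~\eqref{eqn:stability}. Hence $E(\gamma_k)-E_{\min}\le2\Phi_k+\eta/2$, which gives the stated bound.

Suppose now that $\eta=0$. Then~\eqref{eqn:stability} gives $\tau\norm{Q_k}_F^2\le b_k\le2\Phi_k$. If $\sigma$ is any solution, with Hamiltonian $H$, the computation leading to~\eqref{eqn:symmetric} gives
\[
\FF_H(\gamma_*)+\FF_*(\sigma)+gJ(\rho_Q)=X(Q)\le q\,\FF_*(\sigma).
\]
Since $q<1$, we get $\FF_*(\sigma)=0$. Then $Q=0$ by~\eqref{eqn:stability}.
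\end{proof}

\section{The stability number of a metal}\label{sec:metals}

\subsection{Reduction to energy shells}

For a solution with Hamiltonian $H_*$, define
\[
\nu(s)=\sup_y\big\lVert w_y^{1/2}\,\one(\abs{H_*}\le s)\big\rVert^2 .
\]

\begin{lemma}\label{lem:shells}
\textnormal{(i)} If $\one(\abs{H_*}\le s)(x,x)\le\varrho$ for all $x$, then $\nu(s)\le C\varrho^{1/3}$. If $w$ is screened, then also $\nu(s)\le M\varrho$. In particular, $\nu(s)\le C(1+s)^{1/2}$ for all $s\ge0$.

\textnormal{(ii)} If $\Lambda\le M\tau$, then with $s_j=2^j\tau$,
\[
q\le(1+M)\,\alpha\sum_{j\ge0}\frac{\nu(s_j)}{s_j},\qquad
\eta\le\tau\,\Tr\one\big(\abs{H_*}\le(1+M)\tau\big).
\]
\end{lemma}

\begin{proof}
(i) A unit vector $u$ in the range of the projector satisfies $\abs{u}^2\le\varrho$. For any $R>0$ we therefore have $\int w_y\abs{u}^2\le M/R+2\pi M\varrho R^2$. Take $R=\varrho^{-1/3}$. If $w$ is screened, use $\int w=\hat w(0)\le M$. The last claim follows from~\eqref{eqn:uniform}.

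(ii) We have $\abs{\lambda}\le\kappa(\lambda)+\Lambda\le(1+M)\kappa_\tau(\lambda)$. Hence
\begin{equation}\label{eqn:dyadic}
\frac1{\kappa_\tau(\lambda)}\le\frac{1+M}{\max\{\tau,\abs{\lambda}\}}\le(1+M)\sum_{j\ge0}\frac{\one(\abs{\lambda}\le s_j)}{s_j}.
\end{equation}
Substitute $H_*$ for $\lambda$ and multiply by $w_y^{1/2}$ on both sides to bound $q$. The bound on $\eta$ holds because $(\tau-\kappa(\lambda))_+$ is at most $\tau$ and vanishes for $\abs{\lambda}\ge\Lambda+\tau$.
\end{proof}

\begin{proposition}\label{prop:ldos}
Let $0<\tau\le1$. Every solution has $q\le C\alpha/\tau$. Moreover, $\eta=0$ if $T\ge\tau$ or if $\abs{H_*}\succeq\Lambda+\tau$.

Suppose that $\Lambda\le M\tau$ and that
\[
\one(\abs{H_*}\le s)(x,x)\le Ms\qquad\text{for }\tau\le s\le1,\ x\in\Omega .
\]
Then $\eta\le C\tau^2\abs{\Omega}$ and $q\le C\alpha\tau^{-2/3}$. If $w$ is screened, then $q\le C\alpha\log(e/\tau)$.
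\end{proposition}

\begin{proof}
At resolution $1$, Lemma~\ref{lem:shells} gives $q\le C\alpha$. The first bound follows because $\kappa_\tau\ge\tau\kappa_1$. The conditions for $\eta=0$ are immediate from~\eqref{eqn:q}. For the other claims, insert in Lemma~\ref{lem:shells}(ii) the bound $\nu(s)\le Cs^{1/3}$, or $\nu(s)\le Cs$ in the screened case, for $\tau\le s\le1$. For $s>1$ use $\nu(s)\le Cs^{1/2}$ and~\eqref{eqn:uniform}.
\end{proof}

\subsection{Crystals}\label{subsec:crystal}

We now prove Theorem~\ref{thm:main3}. We construct a periodic solution and estimate its stability number. The difficulty is that exchange moves the bands by an amount of order $\alpha$, whereas we need to resolve them on the much finer scale $\tau$. We use the fact that, down to this scale, exchange varies slowly with the Bloch momentum.

In the rest of this section, constants may depend on $V$ and $\mu_0$ as well as $M$, but not on $c$ or $\epsilon_0$. We set $\ell(t)=\log(e/t)$ and $\omega=1/L$ in general, and $\ell(t)=1$ and $\omega=1$ in the screened case. By the definition of $\tau$,
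\begin{equation}\label{eqn:small}
\alpha\,\ell(\tau)\log(e/\tau)\le
\begin{cases}(\sqrt\alpha+c)^2&\text{in general},\\ \alpha+c&\text{in the screened case}.\end{cases}
\end{equation}
By choosing first $c$ and then $\epsilon_0$, we can make both this quantity and $\tau$ as small as we wish.

\medskip\noindent\emph{Step 1: a periodic solution.}
Let $\gamma_*$ minimize $E$ among the states in $\DD$ that commute with translations by $\ZZ^3$. It satisfies~\eqref{eqn:firstorder} for all such states $\sigma$, with $H=A[\gamma_*]-K[\gamma_*]$. Averaging an arbitrary $\sigma$ over the translations shows that~\eqref{eqn:firstorder} holds on all of $\DD$. So $\gamma_*$ is a solution.

By~\eqref{eqn:uniform}, the charge $\rho_{\gamma_*}-m$ is bounded. It is also $\ZZ^3$-periodic with mean zero, so its potential is bounded independently of $L$. Therefore
\[
H_*=-\tfrac12\Delta+V+Y-\mu_*,\qquad Y=gU[\rho_{\gamma_*}-m]-K[\gamma_*],\qquad\norm{Y}\le C(g+\alpha).
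\]

\medskip\noindent\emph{Step 2: dependence of exchange on the momentum.}
For $\xi\in\LL$, the map $u\mapsto\abs{\Omega}^{-1/2}e^{i\xi\cdot x}u$ embeds $L^2(\RR^3/\ZZ^3)$ isometrically in $L^2(\Omega)$. The images for $\xi\in\LL\cap[-\pi,\pi)^3$ form an orthogonal decomposition. An operator $O$ that commutes with the translations restricts to an operator $O(\xi)$ on $L^2(\RR^3/\ZZ^3)$. For $K=K[\gamma_*]$, equations~\eqref{eqn:Kfourier} and~\eqref{eqn:parseval} become
\[
K(\xi)=\frac{\alpha}{\abs{\Omega}}\sum_{p\in\LL}\hat w(\xi-p)\,\gamma_*(p),\qquad
\frac1{\abs{\Omega}}\sum_{p\in\LL}\gamma_*(p)=\rho_{\gamma_*}\le C,
\]
where $0\preceq\gamma_*(p)\preceq1$. We claim that
\begin{equation}\label{eqn:loglip}
\norm{K(\xi)-K(\xi')}\le C\alpha\,t\,\ell(t)\qquad\text{if }\abs{\xi-\xi'}\le t\text{ and }1/L\le t\le1 .
\end{equation}
Indeed, $\pm(K(\xi)-K(\xi'))$ is bounded above by $\alpha$ times
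\[
\frac1{\abs{\Omega}}\sum_{p\in\LL}\abs{\hat w(\xi-p)-\hat w(\xi'-p)}\,\gamma_*(p).
\]
The terms with $\abs{\xi-p}\le2t$ contribute at most $Ct$, by the size bound in (A2). In the other terms, the coefficient of $\gamma_*(p)$ is at most $Mt(\omega+\abs{\xi-p})^{-3}$. Those with $2t<\abs{\xi-p}\le2$ contribute at most $Ct\ell(t)$, since $\gamma_*(p)\preceq1$. Those with $\abs{\xi-p}>2$ contribute at most $Mt\norm{\rho_{\gamma_*}}_\infty$. This proves~\eqref{eqn:loglip}.

\medskip\noindent\emph{Step 3: charts for the Fermi surface.}
Let $h(\xi)=\frac12(-i\nabla+\xi)^2+V$ for $\xi\in\RR^3$, and let $Z$ be bounded and self-adjoint on $L^2(\RR^3/\ZZ^3)$. A simple eigenvalue of $h(\xi)+Z$ has gradient $\langle u,(-i\nabla+\xi)u\rangle$, where $u$ is the normalized eigenvector. This gradient depends continuously on $(\xi,Z)$.

The Fermi surface is compact and regular. So there are $c_1,\epsilon_1>0$ and finitely many charts $(j,\mathcal C,v)$ with the two properties below. In each chart, $j$ is a band index, $\mathcal C$ is an open cube of side at most one, and $v$ is plus or minus a coordinate vector.
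\begin{enumerate}
\item[(a)] If $\norm{Z}\le\epsilon_1$, then on $\mathcal C$ the $j$th eigenvalue of $h(\xi)+Z$ is simple and has derivative at least $c_1$ in the direction $v$.
\item[(b)] Every pair $(j,\xi)$ with $\xi\in[-\pi,\pi]^3$ and $\abs{e_j(\xi)-\mu_0}\le3\epsilon_1$ lies in a chart.
\end{enumerate}

For small $\epsilon_0$ we have $\Lambda+\norm{Y}<\epsilon_1/2$, and we claim that $\abs{\mu_*-\mu_0}\le\epsilon_1$. Suppose that $\mu_*>\mu_0+\epsilon_1$. By~\eqref{eqn:aufbau} and the min-max principle, $n$ is then at least the number of eigenvalues of $-\frac12\Delta+V$ on $\Omega$ below $\mu_0+\epsilon_1/2$. The lower limit of this number per unit volume, as $L\to\infty$, is strictly larger than $\bar\rho$, because a band crosses $\mu_0$. This contradicts the hypotheses on $L$ and $n/\abs{\Omega}$ when $\epsilon_0$ is small. The case $\mu_*<\mu_0-\epsilon_1$ is excluded in the same way.

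\medskip\noindent\emph{Step 4: counting states near the Fermi level.}
Let $\lambda_j(\xi)$ be the $j$th eigenvalue of $H_*(\xi)$. For $\tau\le s\le\epsilon_1$ put
\[
\Sigma_s=\{(j,\xi):\ \xi\in\LL\cap[-\pi,\pi)^3,\ \abs{\lambda_j(\xi)}\le s\}.
\]
By Step~3, this set is covered by the charts. Let $\xi$ and $\xi+tv$ be points of $\LL$ in one chart, with $t\ge\tau$. Apply (a) with $Z=Y(\xi)$, and then replace $Y(\xi)$ by $Y(\xi+tv)$. The local potential in $Y(\xi)$ does not depend on $\xi$. So~\eqref{eqn:loglip} and~\eqref{eqn:small} give
\[
\lambda_j(\xi+tv)-\lambda_j(\xi)\ge c_1t-C\alpha\,t\,\ell(\tau)\ge\tfrac12c_1t .
\]
Within a chart, $\Sigma_s$ therefore meets each line parallel to $v$ in a set of diameter at most $Cs$.

Let $d(\xi,\xi')$ be the distance modulo $2\pi\ZZ^3$. A ball of radius $R\ge1/L$ meets at most $C(LR)^2$ lattice lines in the direction $v$, and $s\ge1/L$. Hence, for every $\xi$,
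\begin{equation}\label{eqn:count}
\#\{(j',\xi')\in\Sigma_s:\ d(\xi,\xi')\le R\}\le C\abs{\Omega}\,R^2\min\{R,s\}.
\end{equation}
In particular, $\#\Sigma_s\le Cs\abs{\Omega}$.

\medskip\noindent\emph{Step 5: the exchange kernel on a shell.}
The range of $\one(\abs{H_*}\le s)$ has the orthonormal basis
\[
\psi_{j\xi}=\abs{\Omega}^{-1/2}e^{i\xi\cdot x}u_{j\xi},\qquad (j,\xi)\in\Sigma_s .
\]
The eigenvalue equation bounds $u_{j\xi}$ in $H^2(\RR^3/\ZZ^3)$, and so in $L^\infty$. It follows that
\begin{equation}\label{eqn:ldos}
\one(\abs{H_*}\le s)(x,x)\le Cs,\qquad\tau\le s\le\epsilon_1 .
\end{equation}
It also follows that the Fourier coefficients of $\overline{u_{j\xi}}\,u_{j'\xi'}$ are bounded in $\ell^2(2\pi\ZZ^3)$. By the Cauchy-Schwarz inequality and (A2),
\[
\abs{\langle\psi_{j\xi},w_y\psi_{j'\xi'}\rangle}
\le\frac{C}{\abs{\Omega}}\Big(\sum_{p\in2\pi\ZZ^3}\hat w(\xi-\xi'-p)^2\Big)^{1/2}
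\le\frac{C}{\abs{\Omega}\,(\omega+d(\xi,\xi'))^2}.
\]
The norm of a Hermitian matrix is at most its largest absolute row sum. We split a row according to the dyadic radii $R=2^i/L$, $i\ge0$, up to $R\le4\pi$, and use~\eqref{eqn:count}. This gives
\[
\nu(s)\le C\sum_R\frac{R^2\min\{R,s\}}{(\omega+R)^2}\le Cs\,\ell(s),\qquad\tau\le s\le\epsilon_1 .
\]

\begin{proof}[Conclusion of the proof of Theorem~\ref{thm:main3}]
Apply Lemma~\ref{lem:shells}(ii). For $s_j\le\epsilon_1$ use Step~5, and for $s_j>\epsilon_1$ use $\nu(s)\le C(1+s)^{1/2}$. We may assume that $(1+M)\tau\le\epsilon_1$. Then
\[
q\le C\alpha\,\ell(\tau)\log(e/\tau),\qquad\eta\le\tau\,\#\Sigma_{(1+M)\tau}\le C\tau^2\abs{\Omega}.
\]
By~\eqref{eqn:small} we can arrange $q\le\frac12$. Since $\theta\le\frac12$, we have $r\le\frac12$. Also $\bar\rho>0$, so $\abs{\Omega}\le Cn$ for small $\epsilon_0$. Finally, $\eta=0$ if $T\ge\tau$. All claims now follow from Theorem~\ref{thm:main2}.
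\end{proof}

\subsection{Local exchange-correlation terms}

\begin{proposition}\label{prop:xc}
Add to $G$ a term $\int_\Omega F(\rho_\gamma)$, where $F\in C^2[0,\infty)$ and $\abs{F'},\abs{F''}\le M\alpha$, and add $F'(\rho_\gamma)$ to $A[\gamma]$. In Algorithm~\ref{alg:ace}, let $\gamma_k\in\DD$ be any equilibrium state of $A[\gamma_k]-\uK_{k-1}-\mu_k$, not necessarily a minimizer. Then Theorem~\ref{thm:main3} remains true, with different constants $C_*,\epsilon_0,c,C$.
\end{proposition}

\begin{proof}
The new potential is bounded by $M\alpha$, and Section~\ref{sec:bounds} does not use minimality. So Proposition~\ref{prop:uniform} still holds. Steps 1--5 also hold, with $F'(\rho_{\gamma_*})$ included in $Y$.

Let $\sigma$ be an iterate or a solution, so that $\rho_\sigma\le C$, and put $Q=\sigma-\gamma_*$. We claim that
\begin{equation}\label{eqn:rhoQ}
\norm{\rho_Q}_{L^2}^2\le C\log(e/\tau)\,(\FF_*(\sigma)+\eta).
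\end{equation}
Let $P=\one(H_*\le\Lambda+1)$ and $P^\perp=1-P$. Then $Q=PQ+(PQP^\perp)^*+P^\perp\sigma P^\perp$. Let $(\lambda_i,\psi_i)$ be the eigenpairs of $H_*$ in the range of $P$. For $Z=Q$ or $Z=QP^\perp$, the Cauchy-Schwarz inequality gives
\[
\abs{(PZ)(x,x)}^2\le\Big(\sum_i\frac{\abs{\psi_i(x)}^2}{\kappa_\tau(\lambda_i)}\Big)\Big(\sum_i\kappa_\tau(\lambda_i)\,\abs{(Z^*\psi_i)(x)}^2\Big).
\]
The first factor is at most $C\log(e/\tau)$, by~\eqref{eqn:dyadic}, \eqref{eqn:ldos} and $P(x,x)\le C$. The integral of the second is at most $\FF_*(\sigma)+\eta$, by~\eqref{eqn:stability}. The density of $P^\perp\sigma P^\perp$ is nonnegative and at most $2\rho_\sigma(x)+2P(x,x)\le C$. Its integral is at most $\FF_*(\sigma)$, by~\eqref{eqn:free1}. This proves~\eqref{eqn:rhoQ}.

By~\eqref{eqn:small} we may thus assume that $q\le\frac12$ and $M\alpha\norm{\rho_Q}_{L^2}^2\le\frac14(\FF_*(\sigma)+\eta)$. The new term adds at most $\frac14(b_{k+1}+\eta)$ to the right-hand side of~\eqref{eqn:symmetric}. So $a_1+\frac14b_1+J_1\le(M+\beta)n+\eta$, and~\eqref{eqn:recursion} is replaced by
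\[
a_{k+1}+\tfrac14b_{k+1}+J_{k+1}\le\tfrac12\big(a_k+\tfrac14b_k\big)+\eta .
\]
In~\eqref{eqn:expansion} there is an extra term of size at most $\frac18(\FF_*(\sigma)+\eta)$. That identity is needed only for the iterates and for a minimizer of $E$, which is a solution. The energy bound and the bound on $\norm{Q_k}_F$ follow as before. If $\eta=0$ and $\sigma$ is a solution, then $\FF_*(\sigma)\le\frac34\FF_*(\sigma)$, which gives uniqueness.
\end{proof}

\section{Necessity of the buffer}\label{sec:necessity}

For the linear problem of~\cite{LinLindsey}, the buffer needed for convergence from every initial guess can be identified exactly. Let $A$ and $B\prec0$ be Hermitian matrices, and let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $A+B$. Let $P^{(k)}$ be the ACE iterates with $N_b$ bands. Thus $P^{(k+1)}$ projects onto $N_b$ lowest eigenvectors of $A+B+S_k$, where $S_k$ is the error in compressing $-B$ onto $P^{(k)}$.

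\begin{proposition}\label{prop:linear}
Let $P_j$ project onto $j\le N_b$ lowest eigenvectors of $A+B$, and put $\delta=\lambda_{N_b+1}-\lambda_j$. If $\delta>\norm{B}$, then for every initial guess
\[
\norm{(1-P^{(k)})P_j}\le(\norm{B}/\delta)^k .
\]
For any prescribed values $0<\delta<\norm{B}$, there are a problem and an initial guess for which the left-hand side equals one for all $k$.
\end{proposition}

\begin{proof}
The matrix $Z=(1-P^{(k+1)})P_j$ satisfies
\[
(A+B+S_k)Z-Z(A+B)=(1-P^{(k+1)})S_kP_j .
\]
Since $S_k\succeq0$, the matrix $A+B+S_k$ is at least $\lambda_{N_b+1}$ on the range of $1-P^{(k+1)}$. The $\sin\theta$ theorem~\cite{DavisKahan} and~\eqref{eqn:short} give
\[
\delta\norm{Z}\le\norm{S_kP_j}\le\norm{B}\,\norm{(1-P^{(k)})P_j}.
\]
For the second claim, take $j=1$, $B=-bI$ with $b>\delta$, and $A=\operatorname{diag}(0,\delta,\ldots,\delta)$ of size $N_b+1$. The projector onto the last $N_b$ coordinates is a fixed point.
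\end{proof}

The same obstruction occurs for the nonlinear problem, in a metal covered by Theorem~\ref{thm:main3}.

\begin{proposition}\label{prop:stall}
Let $V=0$ and $\phi=0$, let $w$ be the Coulomb kernel, and fix $0<k_F<\pi$. Let $n$ be the number of $p\in\LL$ with $\abs{p}\le k_F$, and let $m=n/\abs{\Omega}$. There is $c_2>0$, depending only on $k_F$, with the following property. If $\alpha$ is small, $L\alpha$ is large and $\delta<c_2\alpha$, then Algorithm~\ref{alg:ace} has a stationary run with
\[
E(\gamma_k)-E_{\min}\ge\frac{c_2^2}{32k_F^2}\,\alpha^2n\qquad\text{for all }k\ge1 .
\]
\end{proposition}

\begin{proof}
For $p_0\in\LL$, let $\gamma^{p_0}$ project onto the plane waves with $\abs{p-p_0}\le k_F$. Its density equals $m$, and $E(\gamma^{p_0})=E(\gamma^0)+\frac12n\abs{p_0}^2$. The operator $K[\gamma^{p_0}]$ is diagonal in plane waves. On the occupied ones its entries are at least
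\[
\alpha\,\frac{n-1}{\abs{\Omega}}\,\frac{\pi}{k_F^2}\ge2c_2\alpha
\]
for a suitable $c_2>0$ and all large $L$. Its compression onto $\gamma^{p_0}$ is $\uK=K[\gamma^{p_0}]\gamma^{p_0}$.

Choose $p_0$ with $c_2\alpha/(4k_F)\le\abs{p_0}\le c_2\alpha/(2k_F)$. For $-\frac12\Delta-\uK$, every empty plane wave lies above every occupied one by at least
\[
\tfrac12(k_F-\abs{p_0})^2-\tfrac12(k_F+\abs{p_0})^2+2c_2\alpha\ge c_2\alpha>\delta .
\]
So $\gamma^{p_0}$ solves the inner problem for $\uK$. If the Fermi level is placed at the highest occupied eigenvalue, the buffer contains no empty state. Thus $\uK_k=\uK$ and $\gamma_k=\Pi_k=\gamma^{p_0}$ is a run of the algorithm. Its excess energy is at least $\frac12n\abs{p_0}^2$.
\end{proof}

\end{document}
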